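# A Sharp Step Size Threshold for the Implicit Bias of AdaGrad on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian and Qian showed that AdaGrad with a small constant step size converges in direction, on separable data, to the solution of a hard SVM problem with trajectory-dependent weights. We extend their theorem to step size schedules and find where it stops. For any nonincreasing schedule, the adaptive learning rates have positive limits if and only if $\sum_t(\eta_1+\dots+\eta_t)^{-2}<\infty$. Their characterization then holds with no bound on the step size. Past this threshold, if $\sqrt t\,\eta_t$ is monotone and the loss still tends to zero, AdaGrad converges to the $\ell_\infty$ max-margin direction on almost every dataset. For logistic regression with $\eta_t=\eta/\sqrt t$, we give the limit direction and the exact order of the loss on every separable dataset. Neither depends on the initialization.

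## 1 Introduction

When many models fit the training data, the optimization algorithm decides which one is learned. This implicit bias is one explanation for the differences in generalization between gradient descent and adaptive methods (Wilson et al., 2017). On linearly separable data the iterates diverge, so the bias is described by their asymptotic direction. Gradient descent selects the hard SVM direction (Soudry et al., 2018), and for the logistic loss it does so at any constant step size (Wu et al., 2023). Steepest descent maximizes the margin in its own norm (Telgarsky, 2013; Gunasekar et al., 2018).

The known description of AdaGrad (Duchi et al., 2011) is less explicit. Gunasekar et al. (2018) showed that its accumulated squared gradients stay bounded for the exponential loss. Qian and Qian (2019, Theorem 3.2) proved that, for a small constant step size, the direction converges and maximizes a Euclidean margin weighted by the limiting preconditioner. Wang et al. (2021) extended this description to homogeneous networks. These results rest on a preconditioner that freezes, and its limit is known only after the algorithm has been run.

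Adam maximizes the Euclidean margin when its stability constant is positive (Wang et al., 2022). It maximizes the $\ell_\infty$ margin when that constant is zero and the steps decay (Zhang et al., 2024); see Fan and Szepesvári (2026) for the crossover. Closest to our work, Gronich and Vardi (2026) found a threshold on polynomial schedules for continuous-time Adam. Above it, the rescaled second moments freeze and the bias depends on the trajectory. In an intermediate range below it, they obtain an $\ell_\infty$ bias by assuming that the gradient direction converges to a vector with no zero entry. They leave the removal of that assumption open.

This suggests two questions about AdaGrad. For which schedules does the preconditioner freeze? And when it does not, can the asymptotic direction be found without assumptions on the trajectory?

### 1.1 Our Contribution

We study the discrete algorithm with an arbitrary initial point and an arbitrary stability constant $\epsilon>0$.

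- We give a necessary and sufficient condition on the schedule for the preconditioner to freeze. Under this condition we prove the conclusion of Qian and Qian, without their step size bound and under a weaker tail assumption.
- We classify the remaining schedules for which $\sqrt t\,\eta_t$ is monotone. Either the iterates stop at a finite point or, on almost every dataset, their direction converges to the $\ell_\infty$ max-margin direction. If $\sqrt t\,\eta_t$ is bounded, the margin converges to the optimum on every dataset in the latter case.
- For $\eta_t=\eta/\sqrt t$, we identify the direction on every dataset, including those with many $\ell_\infty$ max-margin solutions. We also compute the decay exponent of the loss.

To our knowledge, these are the first results in which AdaGrad has a trajectory-independent bias on general separable data.

### 1.2 Paper Organization

Section 2 states the assumptions. Section 3 treats the adaptive learning rates, then the directions, and then the factors on which the directions depend. Section 4 lists what remains open. All proofs are in the Appendix.

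## 2 Problem Setup

We absorb the labels into the features, writing $x_n\in\mathbb R^p$ for $y_nx_n$, and set
$$\mathcal L(w)=\sum_{n=1}^N l(w^\top x_n),\qquad F=\{w:\ w^\top x_n\ge1\ \text{for all }n\}.$$

**Assumption 1.** $F$ is nonempty.

**Assumption 2.** The derivative $l'$ is negative and Lipschitz, $l(+\infty)=0$, and $l(-\infty)=\infty$.

**Assumption 3.** $l'(u)/l(u)\to-a$ as $u\to\infty$, for some $a>0$.

Assumption 2 holds in the setting of Soudry et al. (2018), which Qian and Qian adopt. Replacing $x_n$ by $ax_n$ and $l(u)$ by $l(u/a)$ leaves $\mathcal L$ unchanged, so we take $a=1$. Assumption 3 is weaker than their tail condition, which we use only for rates:
$$l'(u)=-c\,e^{-u}\bigl(1+O(e^{-bu})\bigr)\quad\text{for some }b,c>0.\tag{E}$$

Fix $w_1\in\mathbb R^p$ and $\epsilon>0$. With $g_t=\nabla\mathcal L(w_t)$, diagonal AdaGrad is
$$w_{t+1}=w_t-\eta_t\,h_t\odot g_t,\qquad h_{t,i}=\frac1{s_{t,i}},\qquad s_{t,i}=\Bigl(\epsilon+\sum_{\tau=1}^t g_{\tau,i}^2\Bigr)^{1/2}.\tag{1}$$

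**Assumption 4.** The step sizes $\eta_t$ are positive and eventually nonincreasing.

Assumptions 1–4 hold throughout. They allow the logistic loss with a constant step of any size. The exponential loss is not globally smooth, but Lemma A.2 shows that our results apply to it whenever $\lim\eta_t$ is small enough, in particular when $\eta_t\to0$. We describe a schedule through
$$T_t=\eta_1+\dots+\eta_t,\qquad \kappa_t=\sqrt t\,\eta_t.$$

For a probability vector $q\in\mathbb R^N$, let $z(q)=\sum_nq_nx_n$. By the minimax theorem, the $\ell_\infty$ margin of the data is
$$\gamma=\max_{\|u\|_\infty\le1}\min_n u^\top x_n=\min_q\|z(q)\|_1.\tag{2}$$
The least value of $\|w\|_\infty$ on $F$ is $1/\gamma$, and $F_\infty$ denotes the set where it is attained. We call the dataset *nondegenerate* if $F_\infty$ is a single point $w^*$ and the minimum over $q$ in (2) is attained at a single point $q^*$.

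We write $a_t\sim b_t$ if $a_t/b_t\to1$, and $a_t\asymp b_t$ if this ratio stays between two positive constants. Constants $c,C>0$ may depend on everything except $t$. Our problem is to determine $\lim w_t/\|w_t\|$ as a function of the schedule.

## 3 The Asymptotic Direction under a Step Size Schedule

### 3.1 Convergence of the Adaptive Learning Rates

Put
$$L_t=\mathcal L(w_t),\qquad A_t=\sum_i s_{t,i},\qquad D_t=\sum_i\frac{g_{t,i}^2}{s_{t,i}},\qquad \lambda_t=l^{-1}(L_t).$$
Every margin $w_t^\top x_n$ is at least $\lambda_t$, so $w_t/\lambda_t\in F$ once $\lambda_t>0$. The first lemma uses the familiar fact that AdaGrad corrects a step size that is too large (Ward et al., 2019).

**Lemma 3.1.** The sequence $L_t$ converges, $\sum_t\eta_tD_t<\infty$, $\|g_t\|\asymp L_t$, and $A_t=O(\sqrt t)$. If $\sum_t\eta_t/\sqrt t=\infty$, then $L_t\to0$.

We next compare the increments
$$\delta_t=\log(L_t/L_{t+1}),\qquad \alpha_t=\log(A_t/A_{t-1}).$$

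**Lemma 3.2.** If $L_t\to0$, then $\delta_t,\alpha_t\to0$, $\lambda_t\sim\log(1/L_t)$, and
$$\lambda_{t+1}-\lambda_t\sim\delta_t\sim\frac{\eta_tD_t}{L_t},\qquad \alpha_t\sim\frac{D_t}{2A_t}.$$

**Theorem 3.1.** The vectors $h_t$ converge to a vector $h_\infty$ with all entries positive if and only if $\sum_tT_t^{-2}<\infty$. In that case $L_t\asymp1/T_t$.

### 3.2 Convergence of the Directions

Past the threshold of Theorem 3.1, the quadratic program of Qian and Qian is no longer defined. We therefore use normalized weights and their seminorms,
$$\pi_t=\frac{s_t}{A_t},\qquad \|w\|_\pi^2=\sum_i\pi_iw_i^2.$$
The following lemma adapts the margin argument for steepest descent (Telgarsky, 2013; Gunasekar et al., 2018). The limit $\pi$ may have zero entries.

**Lemma 3.3.** Suppose $L_t\to0$, $\pi_t\to\pi$, and $\|\cdot\|_\pi$ has a unique minimizer $w_\pi$ on $F$. Then $w_t/\lambda_t\to w_\pi$.

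One choice of weights turns this quadratic program into the $\ell_\infty$ problem, as in Lawson's (1961) method for Chebyshev approximation.

**Lemma 3.4.** Lebesgue-almost every separable dataset is nondegenerate. For a nondegenerate dataset, $w^*$ is the unique minimizer of $\|\cdot\|_{\pi^*}$ on $F$, where $\pi_i^*=|z_i(q^*)|/\gamma$.

When $\kappa_t$ is bounded, we can control every coordinate of $w_t$ without knowing whether $\pi_t$ converges. The proof bounds the displacement by logarithms of the accumulators, a device used for Adam by Xie and Li (2024).

**Lemma 3.5.** If $\kappa_t$ is bounded and eventually monotone, and $\sum_t\eta_t/\sqrt t=\infty$, then $\limsup_t\|w_t\|_\infty/\lambda_t\le1/\gamma$.

That argument fails when $\kappa_t\to\infty$. There we show that AdaGrad learns the weights $\pi^*$. Our Lyapunov function starts from the relative entropy used for multiplicative weights (Freund and Schapire, 1999) and adds terms for the loss and the schedule.

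**Lemma 3.6.** Suppose $\kappa_t$ is eventually nondecreasing and unbounded, $\sum_tT_t^{-2}=\infty$, and the dataset is nondegenerate. Then $\pi_t\to\pi^*$.

These lemmas give our main result.

**Theorem 3.2.** The following hold for every $w_1$ and every $\epsilon>0$.

(i) If $\sum_tT_t^{-2}<\infty$, then
$$\frac{w_t}{\log T_t}\to\widetilde w=\arg\min_{w\in F}\bigl\|h_\infty^{-1/2}\odot w\bigr\|^2.$$

(ii) Suppose $\kappa_t$ is eventually monotone, $\sum_tT_t^{-2}=\infty$, and $\sum_t\eta_t/\sqrt t=\infty$. Then $L_t\to0$, and on every nondegenerate dataset
$$\frac{w_t}{\log(1/L_t)}\to w^*=\arg\min_{w\in F}\|w\|_\infty.$$
If $\kappa_t$ is bounded, then on every separable dataset the distance from $w_t/\log(1/L_t)$ to $F_\infty$ tends to zero.

(iii) If $\kappa_t$ is eventually monotone and $\sum_t\eta_t/\sqrt t<\infty$, then $w_t$ converges to a finite point.

The theorem of Qian and Qian is the case of (i) with a small constant step. For powers and logarithms the classification is as follows.

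| Schedule $\eta_t$ | Behavior |
|---|---|
| $\eta t^{-m}$ with $0\le m<\frac12$, or $\eta t^{-1/2}\log^k(t+1)$ with $k>\frac12$ | weighted Euclidean max margin |
| $\eta t^{-1/2}\log^k(t+1)$ with $-1\le k\le\frac12$ | $\ell_\infty$ max margin |
| $\eta t^{-m}$ with $m>\frac12$, or $\eta t^{-1/2}\log^k(t+1)$ with $k<-1$ | finite limit |

In continuous time, passing from $t$ to $\log t$ turns AdaGrad into RMSProp with learning rate $\kappa$. The exponent $k=\frac12$ then matches the threshold of Gronich and Vardi (2026) for linear models. Our proofs do not use this correspondence.

For $\eta_t=\eta/\sqrt t$ we can also say which point of $F_\infty$ is selected. Regard the coordinates $i$ and the examples $n$ as disjoint index sets, and define $p+N$ convex functions
$$f_i(u)=\frac{u_i^2}{2\eta^2}-\frac12,\qquad f_n(u)=-u^\top x_n.\tag{3}$$
Let $u^\circ$ minimize the largest of these values, subject to that the second largest, and so on. It exists by coercivity and compactness. Lexicographic rules of this kind arise for minimizers of exponential losses (Nacson et al., 2019; Abernethy et al., 2024). Here the accumulators enter the rule together with the examples.

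**Theorem 3.3.** Let $\eta_t=\eta/\sqrt t$ with any $\eta>0$, and put
$$\theta=\eta\gamma\bigl(\sqrt{1+\eta^2\gamma^2}-\eta\gamma\bigr)\in(0,\tfrac12).$$
The following hold on every separable dataset.

(i) Under (E), $L_t\asymp t^{-\theta}$, and both $\min_nw_t^\top x_n$ and $\gamma\|w_t\|_\infty$ equal $\theta\log t+O(1)$. Hence the normalized $\ell_\infty$ margin is $\gamma-O(1/\log t)$.

(ii) Suppose $l$ is convex, is twice differentiable for large $u$, and satisfies $l''(u)/l'(u)\to-1$. Then $u^\circ$ is unique, $u^\circ\in\theta F_\infty$, and
$$w_t/\log t\to u^\circ.$$

Both parts apply to the logistic and exponential losses.

### 3.3 Factors Affecting the Asymptotic Direction

#### 3.3.1 Dependence on the Initialization and the Step Size

Qian and Qian close by asking whether the direction really changes with the initialization or the learning rate, as Gunasekar et al. (2018) had suggested. It does, for every schedule in case (i).

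**Example 3.1.** Take the logistic loss and the single example $x=(2,1)^\top$. Suppose $\sum_tT_t^{-2}<\infty$, so that $Q=\sum_tl'(w_t^\top x)^2$ is finite. Then $\widetilde w$ is proportional to $h_\infty\odot x$, and the ratio of its coordinates is
$$2\sqrt{\frac{\epsilon+Q}{\epsilon+4Q}}\in(1,2).$$
This ratio is strictly decreasing in $Q$. Since $\|w_t-w_1\|_\infty\le T_t$, we have $Q\to\infty$ as $w_1^\top x\to-\infty$, and also as the schedule is multiplied by a factor tending to zero. So the direction depends on both choices.

The dataset is nondegenerate with $w^*=(\frac13,\frac13)^\top$, and this direction is never the limit. Thus the conclusion of Theorem 3.2(ii) fails for every schedule with $\sum_tT_t^{-2}<\infty$.

#### 3.3.2 Stability of the Direction past the Threshold

On nondegenerate data, the direction in Theorem 3.2(ii) depends only on the dataset. In Theorem 3.3(ii) it is independent of $w_1$ and $\epsilon$ on all data, but $\eta$ can break ties.

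**Example 3.2.** Take the logistic loss, $x_1=(1,0)^\top$, $x_2=(0,2)^\top$, and $\eta_t=\eta/\sqrt t$. Here $F_\infty=\{(1,v):\frac12\le v\le1\}$. The coordinates evolve separately, and Theorem 3.3(i) applied to each gives
$$u^\circ=\eta\bigl(\sqrt{1+\eta^2}-\eta,\ \sqrt{1+4\eta^2}-2\eta\bigr)^\top.$$
As $\eta$ ranges over $(0,\infty)$, the direction of every interior point of this segment is attained.

## 4 Conclusion

The preconditioner of AdaGrad freezes exactly when $\sum_tT_t^{-2}<\infty$, and the direction then maximizes a margin that depends on the trajectory. Between this threshold and the point where training stalls lies a range of schedules, containing $\eta/\sqrt t$, in which AdaGrad maximizes the $\ell_\infty$ margin.

We have not treated schedules past the threshold for which $\sqrt t\,\eta_t$ oscillates. On degenerate datasets in case (ii), we prove convergence of the margin only for bounded $\sqrt t\,\eta_t$, and we resolve ties only for $\eta/\sqrt t$. Momentum and mini-batches also remain open.

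## Appendix

Let $B$ be a Lipschitz constant of $\nabla\mathcal L$, and write
$$\Delta_t=w_{t+1}-w_t,\quad G_t=-\sum_nl'(w_t^\top x_n),\quad q_{t,n}=\frac{-l'(w_t^\top x_n)}{G_t},\quad \phi_t=\frac{A_tD_t}{\gamma^2G_t^2}.$$
With $z_t=z(q_t)=-g_t/G_t$, expanding the square gives
$$\gamma^2\phi_t=\sum_i\frac{z_{t,i}^2}{\pi_{t,i}}=\|z_t\|_1^2+\sum_i\frac{\bigl(|z_{t,i}|-\|z_t\|_1\pi_{t,i}\bigr)^2}{\pi_{t,i}}.\tag{4}$$
In particular $\phi_t\ge1$. We also use
$$\frac{\Delta_{t,i}^2}{2\eta_t^2}=\frac12\Bigl(1-\frac{s_{t-1,i}^2}{s_{t,i}^2}\Bigr)\le\log\frac{s_{t,i}}{s_{t-1,i}},\tag{5}$$
and the smoothness bound
$$|L_{t+1}-L_t+\eta_tD_t|\le\frac B2\|\Delta_t\|^2\le\frac{B}{2\sqrt\epsilon}\,\eta_t^2D_t.\tag{6}$$

*Proof of* **Lemma 3.1.** If $s_{t,i}\to\infty$, then eventually $B\Delta_{t,i}^2\le\eta_tg_{t,i}^2/s_{t,i}$. Otherwise $\sum_tg_{t,i}^2<\infty$, and so $\sum_t\Delta_{t,i}^2<\infty$. By (6), $L_{t+1}\le L_t-\frac12\eta_tD_t$ up to a summable error. Hence $L_t$ converges and $\sum_t\eta_tD_t<\infty$.

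Since $l(-\infty)=\infty$, all margins stay in a half-line $[u_0,\infty)$. There $-l'/l$ lies between two positive constants, so $G_t\asymp L_t$. Also $\gamma G_t\le\|g_t\|_1\le CG_t$. Thus $\|g_t\|\asymp L_t$ is bounded, and $A_t=O(\sqrt t)$.

Finally, $\phi_t\ge1$ gives $D_t\ge cL_t^2/\sqrt t$. A positive limit of $L_t$ therefore forces $\sum_t\eta_t/\sqrt t<\infty$. $\square$

*Proof of* **Lemma 3.2.** All margins tend to infinity, so $G_t\sim L_t$. Moreover $D_t=O(L_t^2)$ and $s_{t,i}/s_{t-1,i}=1+O(L_t^2)$. The identity
$$A_t-A_{t-1}=\sum_i\frac{g_{t,i}^2}{s_{t,i}+s_{t-1,i}}\tag{7}$$
gives $\alpha_t\sim D_t/(2A_t)\to0$.

We claim that $L_t-L_{t+1}\sim\eta_tD_t$. If $\eta_t\to0$, this follows from (6). Otherwise $\sum_tD_t<\infty$, so $A_t$ is bounded by (7), and $D_t\ge cL_t^2$. Assumption 3 implies $l'(u+v)/l'(u)\to1$ as $u\to\infty$ and $v\to0$. On the segment from $w_t$ to $w_{t+1}$ the gradient therefore differs from $g_t$ by $o(L_t)$. The resulting error is $o(L_t\|\Delta_t\|)=o(\eta_tL_t^2)$, which proves the claim.

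Since $\eta_tD_t/L_t\to0$, we get $\delta_t\sim\eta_tD_t/L_t$. The statements about $\lambda_t$ follow from $(\log l)'\to-1$. $\square$

In terms of $\phi_t$, Lemma 3.2 reads
$$\delta_t\sim\gamma^2\phi_t\,\frac{\eta_tL_t}{A_{t-1}},\qquad \alpha_t\sim\gamma^2\phi_t\,\frac{L_t^2}{2A_{t-1}^2}.\tag{8}$$

*Proof of* **Theorem 3.1.** The limit of $h_t$ has positive entries exactly when $A_t$ is bounded, that is, when $\sum_tL_t^2<\infty$. This implies $L_t\to0$.

The condition $\sum_tT_t^{-2}<\infty$ also implies $L_t\to0$. Indeed, $T_t\le\sqrt t\sum_{\tau\le t}\eta_\tau/\sqrt\tau$, so the last series must diverge, and Lemma 3.1 applies.

Under either condition, Lemma 3.2 gives $1/L_{t+1}-1/L_t\sim\eta_tD_t/L_t^2$. This lies between $c\eta_t/A_t$ and $C\eta_t$. Summing, we find $T_t\to\infty$ and
$$cT_t/A_t\le1/L_{t+1}\le CT_t.\tag{9}$$

If $A_t$ is bounded, (9) gives $L_t\asymp1/T_t$, and hence $\sum_tT_t^{-2}<\infty$. Conversely, suppose that series converges. By (9),
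$$\|s_{t+1}\|^2=\|s_t\|^2+\|g_{t+1}\|^2\le(1+CT_t^{-2})\|s_t\|^2,$$
so $s_t$ is bounded. $\square$

*Proof of* **Lemma 3.3.** Since $w_\pi\in F$, the Cauchy–Schwarz inequality gives
$$G_t\le-g_t^\top w_\pi\le\sqrt{A_tD_t}\,\|w_\pi\|_{\pi_t}.$$
Therefore
$$\|\Delta_t\|_{\pi_t}=\frac{\eta_tD_t}{\sqrt{A_tD_t}}\le\frac{\eta_tD_t}{G_t}\|w_\pi\|_{\pi_t}=\bigl(\|w_\pi\|_\pi+o(1)\bigr)(\lambda_{t+1}-\lambda_t).$$
Coordinatewise $\pi\le(1+o(1))\pi_t$, so the same bound holds for $\|\Delta_t\|_\pi$. Summing shows that $w_t/\lambda_t\in F$ is a minimizing sequence for $\|\cdot\|_\pi$.

Suppose a subsequence stays at distance at least $\varepsilon$ from $w_\pi$. On the segments joining it to $w_\pi$, take the points at distance exactly $\varepsilon$ from $w_\pi$. By convexity they accumulate at a second minimizer, a contradiction. $\square$

*Proof of* **Lemma 3.4.** Fix the data. The function $v\mapsto\max_{\|u\|_\infty\le1}(\min_nu^\top x_n+u^\top v)$ is convex, and each maximizer $u$ is a subgradient. A convex function is differentiable almost everywhere. So for almost every $v$, the data $x_n+v$ have a unique maximizer $u$ in (2).

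For separable data, apply the same reasoning to
$$(r_1,\dots,r_N)\mapsto\max\Bigl\{\sum_nr_n\mu_n:\ \mu\ge0,\ \Bigl\|\sum_n\mu_nx_n\Bigr\|_1\le1\Bigr\}.$$
It shows that the data $x_n/r_n$ have a unique minimizer $q$ in (2) for almost every positive $r$. Fubini's theorem gives the first assertion.

For the second, put $z^*=z(q^*)$. Every $w\in F$ satisfies $1\le w^\top z^*\le\gamma\|w\|_{\pi^*}$, while $\|w^*\|_{\pi^*}\le1/\gamma$. So $w^*$ is a minimizer. By the equality case of Cauchy–Schwarz, every minimizer $w$ has $w_i=\operatorname{sign}(z_i^*)/\gamma$ wherever $z_i^*\ne0$.

Consider the linear program of minimizing $m$ subject to $w\in F$ and $\pm w_i\le m$. Its optimal multipliers are unique, and those of the last constraints are the positive and negative parts of $z_i^*/\gamma$. A solvable linear program has an optimal primal–dual pair in which every inequality with zero multiplier is strict (Goldman and Tucker, 1956). Hence $|w_i^*|<1/\gamma$ wherever $z_i^*=0$.

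For any minimizer $w$ of $\|\cdot\|_{\pi^*}$ and small $\varepsilon>0$, it follows that $w^*+\varepsilon(w-w^*)\in F_\infty$. Thus $w=w^*$. $\square$

**Lemma A.1.** If $\mu_t\ge0$ is eventually nonincreasing and the partial sums of $b_t$ are bounded above, then the partial sums of $\mu_tb_t$ are bounded above.

*Proof.* For large $t_0$, summation by parts gives $\sum_{\tau=t_0}^t\mu_\tau b_\tau\le\mu_{t_0}\sup_{t'\ge t_0}\sum_{\tau=t_0}^{t'}b_\tau$. $\square$

*Proof of* **Lemma 3.5.** By Lemma 3.1, $L_t\to0$. Let $\kappa=\lim\kappa_t$, let $r>0$ solve $r^2+2\gamma\kappa r=1$, and set $\rho_t=\gamma\sqrt t\,L_t/A_{t-1}$. By (8),
$$\alpha_t\sim\frac{\phi_t\rho_t^2}{2t},\qquad \delta_t\sim\frac{\phi_t\gamma\kappa_t\rho_t}{t},\qquad \kappa_t\alpha_t\sim\frac{\rho_t}{2\gamma}\,\delta_t.\tag{10}$$
Since $\phi_t\ge1$,
$$\log\frac{\rho_{t+1}}{\rho_t}=\frac12\log\Bigl(1+\frac1t\Bigr)-\alpha_t-\delta_t\le\frac{1-(1-o(1))(\rho_t^2+2\gamma\kappa_t\rho_t)}{2t}.\tag{11}$$
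Fix $r'>r$. For large $t$, $\log\rho_t$ falls by at least $c/t$ when $\rho_t\ge r'$, and it never rises by more than $1/(2t)$. Hence $\limsup\rho_t\le r$.

By (5) and the inequality of arithmetic and geometric means,
$$|\Delta_{t,i}|\le\kappa_t\Bigl(\frac r{2t}+\frac1r\log\frac{s_{t,i}}{s_{t-1,i}}\Bigr).\tag{12}$$
The sequences $\log(s_{t,i}/s_{t-1,i})-\alpha_t$ and $1/(2t)-\alpha_t-\delta_t$ have partial sums $\log(p\,\pi_{t,i})$ and $\log\rho_{t+1}+O(1)$. Both are bounded above.

Let $\bar\kappa_t=\max(\kappa_t,\kappa)$. It is eventually nonincreasing, and $\bar\kappa_t\sim\kappa_t$. Replacing $\kappa_t$ by $\bar\kappa_t$ in (12) and applying Lemma A.1 to both sequences gives
$$|w_{t+1,i}|\le C+\sum_{\tau\le t}\bar\kappa_\tau\Bigl[\Bigl(r+\frac1r\Bigr)\alpha_\tau+r\delta_\tau\Bigr].$$
By (10), the summand is at most
$$\Bigl(\frac{r^2+1}{2\gamma}+\kappa r+o(1)\Bigr)\delta_\tau=\Bigl(\frac1\gamma+o(1)\Bigr)\delta_\tau.$$
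Since $\sum_{\tau\le t}\delta_\tau\sim\lambda_{t+1}$, the lemma follows. $\square$

*Proof of* **Lemma 3.6.** Lemma 3.1 and Theorem 3.1 give $L_t\to0$ and $A_t\to\infty$. Define
$$\omega_t=\frac1{\gamma^2\eta_tT_t},\qquad \beta_t=\log\frac{T_t}{T_{t-1}},\qquad \xi_t=\frac{\gamma^2T_{t-1}L_t}{A_{t-1}}.$$

For large $t$ we have $T_t\le\kappa_{t+1}(2\sqrt t-1)$, and hence
$$T_t\bigl(\sqrt{1+1/t}-1\bigr)\le\frac{T_t}{2t}\le\frac{\kappa_{t+1}}{\sqrt{t+1}}=\eta_{t+1}.$$
So $T_t/\sqrt t$ is eventually nondecreasing. As $\eta_tT_t=\kappa_tT_t/\sqrt t$, the sequence $\omega_t$ is eventually nonincreasing and tends to zero.

By (8),
$$\frac{A_t}{L_{t+1}}-\frac{A_{t-1}}{L_t}\ge\frac{A_{t-1}}{L_t}\,\delta_t\ge(1-o(1))\gamma^2\eta_t,$$
so $\limsup\xi_t\le1$. Relation (8) also gives
$$\delta_t\sim\phi_t\xi_t\beta_t,\qquad \alpha_t\sim\tfrac12\omega_t\xi_t\delta_t=o(\delta_t).\tag{13}$$
Consequently
$$\log\frac{\xi_{t+1}}{\xi_t}=\beta_t-\delta_t+o(\delta_t),\qquad \xi_{t+1}-\xi_t=\Bigl(\frac1{\phi_t}-\xi_t+o(1)\Bigr)\delta_t.\tag{14}$$

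With $z^*=z(q^*)$, define
$$R_t=\sum_i\pi_i^*\log\frac{\pi_i^*}{\pi_{t,i}},\qquad U_t=w_t^\top z^*-\lambda_t-\frac12\log\xi_t+\frac{\xi_t}4,\qquad W_t=R_{t-1}+\omega_tU_t.$$
Here $R_t\ge0$. Also $U_t\ge0$, because $w_t^\top z^*\ge\lambda_t$ and $\xi/4>\frac12\log\xi$ for all $\xi>0$. By (5),
$$R_t-R_{t-1}\le\alpha_t-\frac{\|\Delta_t\|_{\pi^*}^2}{2\eta_t^2}.$$
Since $\gamma^2\eta_t^2\omega_t=\eta_t/T_t\le\beta_t$,
$$\omega_t\Delta_t^\top z^*\le\omega_t\gamma\|\Delta_t\|_{\pi^*}\le\frac{\|\Delta_t\|_{\pi^*}^2}{2\eta_t^2}+\frac{\omega_t\beta_t}2.$$
By (14) and Lemma 3.2,
$$U_{t+1}-U_t=\Delta_t^\top z^*-\frac{\beta_t}2+\Bigl(-\frac12+\frac1{4\phi_t}-\frac{\xi_t}4+o(1)\Bigr)\delta_t.$$
Combine these three relations with (13) and $\omega_{t+1}U_{t+1}\le\omega_tU_{t+1}$. We obtain
$$W_{t+1}-W_t\le-\tfrac14\bigl(\sigma_t-o(1)\bigr)\omega_t\delta_t,\qquad \sigma_t=2-\xi_t-\frac1{\phi_t}.\tag{15}$$
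Note that $\liminf\sigma_t\ge0$.

We claim that $W_t\to0$ along any subsequence on which $\sigma_t\to0$. On such a subsequence $\xi_t\to1$ and $\phi_t\to1$. By (4) and the uniqueness of $q^*$, we get $q_t\to q^*$ and $\pi_t\to\pi^*$. As $\pi_t-\pi_{t-1}\to0$, also $R_{t-1}\to0$. If $q_n^*>0$, then $l(w_t^\top x_n)/l(\lambda_t)\sim q_{t,n}\to q_n^*$, so $w_t^\top x_n-\lambda_t$ is bounded. Thus $U_t$ is bounded and $\omega_tU_t\to0$, which proves the claim.

It follows that for each $\varepsilon>0$ there is $c>0$ such that, for large $t$, $W_t\ge\varepsilon$ implies $\sigma_t\ge c$. At such times $W_t$ falls by at least $c\,\omega_t\delta_t/8$. The series $\sum_t\omega_t\delta_t$ diverges, by (13) and $A_t\to\infty$. So $W_t<\varepsilon$ infinitely often. By (15) the upward steps of $W_t$ tend to zero, and therefore $\limsup W_t\le\varepsilon$. Hence $R_t\to0$, which gives $\pi_t\to\pi^*$. $\square$

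*Proof of* **Theorem 3.2.** (i) By Theorem 3.1, $\pi_t$ converges to a positive vector proportional to $h_\infty^{-1}$, and $\lambda_t\sim\log T_t$. Apply Lemma 3.3.

(ii) Lemma 3.1 gives $L_t\to0$. If $\kappa_t$ is bounded, Lemma 3.5 shows that the sequence $w_t/\lambda_t\in F$ is bounded and has all its accumulation points in $F_\infty$. If $\kappa_t$ is unbounded, apply Lemmas 3.6, 3.4 and 3.3.

(iii) Since $\sum_t\kappa_t/t<\infty$, the sequence $\kappa_t$ is eventually nonincreasing. By Lemma 3.1, the partial sums of $\log(s_{t,i}/s_{t-1,i})-1/(2t)$ are bounded above. Inequality (12) holds for any $r>0$. Taking $r=1$ and using Lemma A.1 gives $\sum_t|\Delta_{t,i}|\le C+\sum_t\kappa_t/t<\infty$. $\square$

*Proof of* **Theorem 3.3(i).** Use the proof of Lemma 3.5 with $\kappa_t=\eta$, so that $\theta=\gamma\eta r$. Since $\rho_t$ is bounded,
$$\tfrac12\log t\le\log A_t+\Lambda_t+C,\qquad\text{where }\Lambda_t=\log(1/L_{t+1}).\tag{16}$$
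By (10), $\alpha_t=O(\delta_t)$, so $\log A_t=O(\Lambda_t)$. Thus $L_t=O(t^{-c})$.

Under (E) we have $G_t/L_t=1+O(L_t^b)$ and $\lambda_{t+1}=\Lambda_t+O(1)$. By (6) and (7), the relative errors in (8), (10) and (11) are $O(\eta_t+L_t^b+L_t^2)$. This is $O(t^{-\nu})$ for some $\nu\in(0,\frac12)$.

Put $\chi_t=\log(\rho_t/r)$, and let $t$ be large. If $\chi_t<0$, then $\chi_{t+1}\le1/(2t)$. If $\chi_t\ge0$, then $\rho_t^2+2\gamma\eta\rho_t\ge\rho_t/r\ge1+\chi_t$, and (11) gives
$$\chi_{t+1}\le\Bigl(1-\frac1{2t}\Bigr)\chi_t+Ct^{-1-\nu}.$$
As $\nu<\frac12$, induction yields $\chi_t\le C't^{-\nu}$. Now (10) gives $\alpha_t\le\bigl(r/(2\gamma\eta)+Ct^{-\nu}\bigr)\delta_t$.

The derivation of (9) used only $L_t\to0$, so $\Lambda_t=O(\log t)$. Summing over dyadic blocks shows that $\sum_tt^{-\nu}\delta_t<\infty$. Therefore
$$\log A_t\le\frac r{2\gamma\eta}\Lambda_t+C.$$
Since $1+r/(2\gamma\eta)=1/(2\theta)$, inserting this in (16) gives $\Lambda_t\ge\theta\log t-C$. Inserting it in the sum of (12) gives
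$$\Lambda_t-C\le\min_nw_{t+1}^\top x_n\le\gamma\|w_{t+1}\|_\infty\le\frac\theta2\log t+\frac12\Lambda_t+C.$$
So $\Lambda_t\le\theta\log t+C$, and every member of this chain equals $\theta\log t+O(1)$. $\square$

*Proof of* **Theorem 3.3(ii).** Let $k$ range over all $p+N$ indices in (3). Since $\eta^2(1-2\theta)=\theta^2/\gamma^2$, the set where $\max_kf_k\le-\theta$ is $\theta F_\infty$. Hence $u^\circ\in\theta F_\infty$. We prove convergence to an arbitrary lexicographic minimizer $u^\circ$, which also proves uniqueness.

Write $f_k^\circ=f_k(u^\circ)$. Call the distinct values $c_1>c_2>\cdots$ of these numbers *levels*, and put $c_0=\infty$. Each $f_k$ depends on one linear form, either $u_i$ or $u^\top x_n$. We use the following property.

**(P)** If $f_k(u)\le f_k^\circ$ for all $k$ with $f_k^\circ\ge c_j$, then the linear forms of all these $k$ agree at $u$ and $u^\circ$.

If (P) failed, a short move from $u^\circ$ toward $u$ would lower one of these $f_k$, by linearity or strict convexity in its form. It would raise none of them and keep all the other functions below them. This contradicts the minimality of $u^\circ$.

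*Step 1: the induction.* Define
$$v_t=t\Delta_t,\quad H_t=\sum_{\tau<t}\frac1\tau,\quad Y_i(t)=\log(\eta_ts_{t-1,i}),\quad Y_n(t)=-w_t^\top x_n,\quad \bar Y_k=\limsup_t\frac{Y_k(t)}{\log t}.$$
Lemma 3.1 gives $L_t\to0$ and $\bar Y_k\le0$. By (5) and Jensen's inequality,
$$Y_k(t)+C\ge\sum_{\tau<t}\frac{f_k(v_\tau)}\tau\ge H_t\,f_k\Bigl(\frac{w_t-w_1}{H_t}\Bigr).\tag{17}$$
In particular $w_t/\log t$ is bounded. We show by induction on $j$ that
$$\bar Y_k\le\max(f_k^\circ,c_j)\quad\text{for all }k.\tag{18}$$
This is trivial for $j=0$.

Assume (18) for $j$. Let $I$ and $K$ be the sets of coordinates and of examples with $f_k^\circ\ge c_j$. By (17), every accumulation point of $w_t/\log t$ satisfies the hypothesis of (P). Hence
$$\frac{w_{t,i}}{\log t}\to u_i^\circ\quad(i\in I),\qquad l(w_t^\top x_n)=t^{f_n^\circ+o(1)}\quad(n\in K).\tag{19}$$
For $i\in I$, (17) also gives $\sum_{\tau<t}v_{\tau,i}^2/\tau\le((u_i^\circ)^2+o(1))\log t$. Put $\varepsilon_t=\|(v_t-u^\circ)_I\|$. Expanding the square and then using Cauchy–Schwarz, we get
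$$\sum_{\tau<t}\frac{\varepsilon_\tau^2+\varepsilon_\tau}{\tau}=o(\log t).\tag{20}$$

If $I$ contains every coordinate, (19) proves the theorem. This happens at the last level at the latest. Otherwise let $J$ be the set of remaining coordinates, and let $\bar c$ be the largest $\bar Y_k$ with $k\notin I\cup K$. Then $-\frac12\le\bar c\le\min(0,c_j)$. To obtain (18) for $j+1$, we assume $\bar c>c_{j+1}$ and derive a contradiction.

*Step 2: a potential for the remaining indices.* Split $\mathcal L=\mathcal L_K+\mathcal L_{K^c}$ according to the examples, and let $\mathbb R^J$ denote the vectors supported on $J$. Applying (P) to $u^\circ+d$ shows that no $d\in\mathbb R^J$ has $d^\top x_n\ge0$ for all $n\in K$ with one inequality strict. Since $l(-\infty)=\infty$, the function $\mathcal L_K$ therefore attains its minimum over $w_t+\mathbb R^J$, at some point $\hat w_t$.

Suppressing some time indices, define
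$$e_n=l(w_t^\top x_n)-l(\hat w_t^\top x_n)\ \ (n\in K),\qquad E_t=\sum_{n\in K}e_n\ge0,\qquad b_t=\nabla\mathcal L_K(w_t)-\nabla\mathcal L_K(\hat w_t),$$
$$P_t=\mathcal L_{K^c}(w_t)+\eta_t\sum_{i\in J}s_{t-1,i},\qquad m_i=\eta_ts_{t,i},\qquad Z_t=\sum_{i\in J}\frac{m_i(v_{t,i}-u_i^\circ)^2}{2\eta^2}.$$
The potential is $\Phi_t=E_t+P_t$. Since $\log l(u)\sim-u$,
$$\limsup_t\frac{\log P_t}{\log t}=\bar c.\tag{21}$$

The margins of $\hat w_t$ on $K$ tend to infinity, because $\mathcal L_K(\hat w_t)\le L_t$. Cauchy's mean value theorem and $l''/l'\to-1$ then give
$$b_t=-\sum_{n\in K}(1+o(1))\,e_nx_n.\tag{22}$$
The sign of $-e_n$ is that of $d_t^\top x_n$, where $d_t=w_t-\hat w_t\in\mathbb R^J$. Only finitely many sign patterns occur. For each, fix $d\in\mathbb R^J$ realizing it, scaled so that the nonzero values $|d^\top x_n|$ are at least $1$. Pairing (22) with this $d$ gives $\|e\|_1\le C\|(b_t)_J\|$.

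Now $(b_t)_J=(g_t-\nabla\mathcal L_{K^c}(w_t))_J$ and $g_{t,i}=-m_iv_{t,i}/\eta^2$. By Cauchy–Schwarz,
$$\|e\|_1\le C\bigl(P_t+\sqrt{P_tZ_t}\bigr).\tag{23}$$

*Step 3: the derivative along $u^\circ$.* We claim that
$$b_t^\top u^\circ=\bar cE_t+o(P_t+Z_t).\tag{24}$$
By (22),
$$b_t^\top u^\circ-\bar cE_t=\sum_{n\in K}(f_n^\circ-\bar c)e_n+o(\|e\|_1).$$
Choose $\nu>0$ so that no level lies in $(\bar c,\bar c+\nu]$, and divide the times into two classes.

**Case 1:** $\|e\|_1>t^{\bar c+\nu}$. By (21), $P_t=o(\|e\|_1)$. Then (23) gives $\|e\|_1^2\le CP_tZ_t$, so $\|e\|_1=o(Z_t)$. This proves (24).

**Case 2:** $\|e\|_1\le t^{\bar c+\nu}$. On $K$ we have $f_n^\circ\ge\bar c$. So $\sum_K(f_n^\circ-\bar c)e_n$ is a fixed linear combination of the sums $\sum_{K'}e_n$, where $K'=\{n\in K:f_n^\circ\ge c'\}$ and $c'>\bar c$ is a level. By (23), it suffices to show that each such sum is $o(\|e\|_1)$.

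Write $\hat l_n'=l'(\hat w_t^\top x_n)$. For $n\in K'$, (19) gives $e_n=o(l(w_t^\top x_n))$. Hence $d_t^\top x_n\to0$, and
$$e_n=(1+o(1))\,\hat l_n'\,d_t^\top x_n,\qquad |\hat l_n'|\ge t^{c'-o(1)}.$$
For $n\in K\setminus K'$, (19) and the bound on $e$ give $|\hat l_n'|\le t^{c'-\nu'}$ for some fixed $\nu'>0$. By the optimality of $\hat w_t$,
$$\zeta:=\sum_{n\in K'}\hat l_n'(x_n)_J=-\sum_{n\in K\setminus K'}\hat l_n'(x_n)_J.$$
The first expression places $\zeta$ in the span of the $(x_n)_J$ with $n\in K'$. The second gives $\|\zeta\|=O(t^{c'-\nu'})$. So we may write $\zeta=\sum_{K'}\zeta_n(x_n)_J$ with $|\zeta_n|\le C\|\zeta\|=o(|\hat l_n'|)$. Then
$$\sum_{K'}e_n=\sum_{K'}\hat l_n'\,d_t^\top x_n+o(\|e\|_1)=\sum_{K'}\zeta_n\,d_t^\top x_n+o(\|e\|_1)=o(\|e\|_1),$$
and (24) follows.

*Step 4: decay of the potential.* We have $\Phi_t=L_t-\mathcal L_K(\hat w_t)+\eta_t\sum_Js_{t-1,i}$. The gradient $\nabla\mathcal L_K(\hat w_t)$ vanishes on $J$, so convexity gives
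$$\mathcal L_K(\hat w_{t+1})\ge\mathcal L_K(\hat w_t)+\nabla\mathcal L_K(\hat w_t)^\top\Delta_t.$$
From $\eta_t-\eta_{t+1}\sim\eta_t/(2t)$ and $s_{t,i}-s_{t-1,i}=(1+o(1))g_{t,i}^2/(2s_{t,i})$, we get
$$t(\eta_{t+1}s_{t,i}-\eta_ts_{t-1,i})=m_i\bigl(f_i(v_t)+o(1+v_{t,i}^2)\bigr).$$
Put $\tilde g_t=g_t-\nabla\mathcal L_K(\hat w_t)=b_t+\nabla\mathcal L_{K^c}(w_t)$. Together with (6), these relations yield
$$t(\Phi_{t+1}-\Phi_t)\le\tilde g_t^\top v_t+\sum_Jm_if_i(v_t)+o(P_t+Z_t)+\tfrac B2t\|\Delta_t\|^2.$$
On $J$ we have $\tilde g_{t,i}=-m_iv_{t,i}/\eta^2$. Completing the square gives
$$\tilde g_t^\top v_t+\sum_Jm_if_i(v_t)=\tilde g_t^\top u^\circ+\sum_Jm_if_i^\circ-Z_t+(\tilde g_t)_I^\top(v_t-u^\circ)_I.$$
Outside $I\cup K$ we have $f_k^\circ\le c_{j+1}$. So the first two terms on the right total at most $b_t^\top u^\circ+(c_{j+1}+o(1))P_t$. By (22) and (23), both $E_t$ and $\|\tilde g_t\|$ are at most $C(P_t+\sqrt{P_tZ_t})$. Using (24), we obtain for every $\mu\in(0,1]$
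$$\begin{aligned}t(\Phi_{t+1}-\Phi_t)\le{}&(\bar c-\mu)E_t+c_{j+1}P_t-Z_t+C(\mu+\varepsilon_t)\bigl(P_t+\sqrt{P_tZ_t}\bigr)\\&+o(P_t+Z_t)+\tfrac B2t\|\Delta_t\|^2,\end{aligned}$$
with $C$ independent of $\mu$.

The square root term is at most $Z_t/2+C^2(\mu+\varepsilon_t)^2P_t/2$. For large $t$ we can thus discard $Z_t$, and the coefficient of $P_t$ is at most $c_{j+1}+C'(\mu+\varepsilon_t+\varepsilon_t^2)+o(1)$. Fix $\mu$ so that $c_{j+1}+C'\mu<\bar c-\mu$. Since $\Phi_t\ge\eta_t\sqrt\epsilon$, we also have $\|\Delta_t\|^2\le\eta_tD_t\Phi_t/\epsilon$. Hence, for large $t$,
$$\log\frac{\Phi_{t+1}}{\Phi_t}\le\frac{\bar c-\mu+C'(\varepsilon_t+\varepsilon_t^2)}t+C\eta_tD_t.$$
By (20) and Lemma 3.1, $P_t\le\Phi_t\le t^{\bar c-\mu+o(1)}$. This contradicts (21) and completes the induction. $\square$

**Lemma A.2.** Let $l(u)=e^{-u}$. There is $\bar\eta>0$, depending only on the data, such that all the results above hold when $\lim\eta_t<\bar\eta$.

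*Proof.* Let $X=\max_n\|x_n\|_1$. Choose $\bar\eta$ so that $X\bar\eta$, $X^2\bar\eta$ and $4pX^2\bar\eta^2$ are at most $1$, and choose $t_0$ with $\eta_t\le\bar\eta$ for $t\ge t_0$. Since $e^{-v}\le1-v+v^2$ for $|v|\le1$, we have for $t\ge t_0$
$$L_{t+1}\le L_t-\eta_t\sum_i\frac{g_{t,i}^2}{s_{t,i}^2}\bigl(s_{t,i}-X^2\eta_tL_t\bigr).$$
Fix $t_1>t_0$ and let $M=\max_{t_0\le t\le t_1}L_t$. On this interval, coordinates with $s_{t,i}>M$ only lower the right side. Summing the contributions of the others by (5) gives
$$\log M\le\log L_{t_0}+2pX^2\bar\eta^2\max\{0,\log(M/\sqrt\epsilon)\}.$$
So $M$ is bounded independently of $t_1$, and all margins stay above some $u_0$.

Replace $l$ on $(-\infty,u_0]$ by its tangent line at $u_0$. The iterates do not change, and the new loss satisfies Assumptions 2 and 3, condition (E), and the hypothesis of Theorem 3.3(ii). $\square$
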